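# Double Cross Validation for the Number of Factors Is Rate Optimal without Eigenvalue Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross validation can select the number of factors only if it measures accurately what each principal component adds to prediction. We determine this accuracy for the leave-one-out double cross validation (DCV) of Zeng, Xia and Zhang (2019), with its leverages capped below one. For $n$ independent observations on $p$ variables, the error is $O_p(\min(n,p)^{1/6}n^{-1/2})$, and the risk of the selected model is within this amount of the best. Factors may be strong, weak, or exactly at the detection threshold. Errors may be non-Gaussian, heteroskedastic, and nonlinearly dependent across variables. No estimator has a better rate when $p=O(n)$. In particular, the minimax rate for $p\asymp n$ is $n^{-1/3}$ rather than $n^{-1/2}$. The proof rests on a comparison theorem: among all random matrices whose log-density obeys a given lower bound on its curvature, white Gaussian noise has the smallest singular value gaps, all at once.

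## 1. Introduction

The number of factors is easy to determine when a few eigenvalues dominate the rest. Information criteria (Bai and Ng, 2002), eigenvalue differences (Onatski, 2010) and entrywise cross validation (Jin, Miao and Su, 2021) are then consistent. Economic data often show no such separation. The useful question is then how many components improve prediction; see Perry (2009) and Owen and Wang (2016).

Zeng, Xia and Zhang (2019), hereafter ZXZ, proposed a criterion suited to this question. Their DCV leaves out an observation to estimate the loadings, and then a variable to estimate the factors. Their theorem concerns pervasive factors, but their simulations favor DCV most when the signal is weak. It is therefore natural to ask whether DCV tracks the prediction risk in general, how closely, and whether another method could do better.

The obstacle appears in Lemmas 10 and 13 of ZXZ. Every leave-one-out term depends on the whole sample, so their average is controlled through the stability of the sample eigenvectors. This includes eigenvectors that estimate nothing, whose stability comes only from the random spacing of neighboring eigenvalues. ZXZ take this spacing from edge universality (Bao, Pan and Zhou, 2015). Such results, like the local laws of Knowles and Yin (2017), assume a linear transform of independent variables and a regular spectral edge. The resampling bounds of Wang (2022) assume independent entries.

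We answer the three questions without such structure. Theorem 1 shows that DCV estimates risk differences at the rate $\min(n,p)^{1/6}n^{-1/2}$, and Corollary 1 gives the resulting oracle inequality. Theorem 2 shows that the rate is minimax when $p=O(n)$. Theorem 3 supplies the spacing, by comparing the data matrix with white noise through optimal transport.

The closest precedent for Theorem 3 is Mangoubi and Vishnoi (2025, Lemma 4.2). They couple Dyson Brownian motions to show that adding a fixed matrix to a Gaussian ensemble widens its eigenvalue gaps. Śniady (2002) gave a similar comparison for the singular values themselves. Both arguments need Gaussian noise. For other noise, Nguyen, Tao and Vu (2017) and Luh, Vogel and Yu (2022) bound gaps under a deterministic shift, assuming independent entries and without reaching the sharp edge scale. Theorem 3 is exact in every dimension and allows dependent non-Gaussian entries.

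Section 2 sets out the model, and Section 3 defines DCV and its target. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2. Factor model and its principal components

Let $X$ be the $n\times p$ matrix with rows $x_1,\dots,x_n$, and let
$$\Sigma=\frac1n\sum_{i=1}^n\mathbb E\,x_ix_i^\top .$$
We write
$$x_i=Lf_i+e_i,\qquad X=FL^\top+\mathbf E,\qquad L\in\mathbb R^{p\times r}. \tag{1}$$
Only factors of unbounded strength need to appear in $L$. Any number of weaker factors may be absorbed in $e_i$, and $r=0$ is allowed.

Let $A=X^\top X$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $\phi_1,\dots,\phi_p$. Put $\sigma_l=\lambda_l^{1/2}$ and $P_d=\sum_{l\le d}\phi_l\phi_l^\top$. A superscript $(-i)$ means that row $i$ is deleted. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Finally, set
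$$m=\min(n,p),\qquad \delta=m^{1/6}n^{-1/2}.$$

## 3. Double cross validation and its target

For a projection $P$ and a weight function $c$, define
$$\ell(x;P)=\sum_{s=1}^pc(P_{ss})\,\{x_s-(Px)_s\}^2 .$$
When $c(t)=(1-t)^{-2}$, the $s$th term is the squared error in predicting $x_s$ from the other variables, by least squares on loadings that span the range of $P$. The criterion and the selected number of factors are
$$DCV(d)=\frac1n\sum_{i=1}^n\ell(x_i;P_d^{(-i)}),\qquad \hat d=\operatorname*{argmin}_{0\le d\le d_{\max}}DCV(d),$$
where $d_{\max}\ge r$ is fixed. This is $p$ times the leave-one-out criterion of ZXZ. On this scale, a superfluous factor in their setting changes the criterion by an amount of order one.

Throughout, $c:[0,1]\to[1,\infty)$ is a fixed Lipschitz function with $c(0)=1$. Two choices matter.

- The weight $c(t)=\{1-\min(t,\bar t)\}^{-2}$, for any fixed $\bar t<1$, gives exactly the criterion of ZXZ whenever no leverage $(P_d^{(-i)})_{ss}$ exceeds $\bar t$. This can be checked from the data.
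- The weight $c\equiv1$ makes $DCV(d-1)-DCV(d)$ the leave-one-out estimate of $\phi_d^\top\Sigma\phi_d$, the variance that component $d$ explains out of sample.

The target is the risk of the model fitted to the full sample,
$$R(d)=\mathbb E\{\ell(x;P_d)\mid X\},$$
where $x$ is independent of $X$ and $\mathbb E\,xx^\top=\Sigma$. Only differences in $d$ affect selection.

## 4. Asymptotic optimality of the criterion

Call a random vector or matrix *$\tau$-smooth* if it has a positive density $q$ for which $\log q(x)+|x|^2/(2\tau^2)$ is convex. Here $|x|$ is the Euclidean norm of all entries. For twice differentiable $q$, this means $\nabla^2\log q\succeq-\tau^{-2}I$. The property is preserved by translations, rotations and independent concatenation. By Hölder's inequality it is also preserved by mixtures.

Fix constants $\tau>0$ and $\kappa\ge1$.

**Assumption 1.** The rows $x_i$ are independent and $\tau$-smooth.

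**Assumption 2.** $\{\mathbb E(v^\top x_i)^6\}^{1/6}\le\kappa(v^\top\Sigma v)^{1/2}$ for all $i$ and $v$.

The rows need not be identically distributed, and their coordinates need not be generated from independent variables. We also require one of the following two conditions.

**Assumption 3.a.** $r=0$ and $\|\Sigma\|\le\kappa$.

**Assumption 3.b.** Model (1) holds with independent pairs $(f_i,e_i)$, and

1. $n^{-1}\sum_i\mathbb Ef_if_i^\top=I_r$, $\ \mathbb E|f_i|^6\le\kappa$ and $\|L\|\le n^\kappa$;
2. $\|\mathbb Ee_ie_i^\top\|\le\kappa$, $\ \mathbb E\|\mathbf E\|^8\le\kappa n^4$ and $p\le\kappa n$.

Assumption 3.a covers weak factors with any relation between $n$ and $p$. Assumption 3.b adds factors of arbitrary, unequal strengths, which may be dependent on the errors. Neither assumption separates any two eigenvalues.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, together with 3.a or 3.b. As $n,p\to\infty$, for each $r\le d\le d_{\max}$,*
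$$DCV(d)-DCV(r)=R(d)-R(r)+O_p(\delta)$$
*and*
$$\frac1n\sum_{i=1}^n\|P_d-P_d^{(-i)}\|_F=O_p(\delta).$$
*Both bounds are uniform over the distributions satisfying the assumptions.*

**Corollary 1.** *Under the same assumptions, suppose that $r=0$ or that the smallest singular value of $L$ tends to infinity, however slowly. Then*
$$R(\hat d)=\min_{0\le d\le d_{\max}}R(d)+O_p(\delta).$$

Thus DCV finds the best number of factors whenever its advantage over the runner-up is of larger order than $\delta$. The next result shows that no method measures this advantage more finely, even with one Gaussian factor and white noise.

**Theorem 2.** *Let the rows be i.i.d. $N(0,I_p+\theta vv^\top)$, with $|v|=1$ and $0\le\theta\le2\sqrt{p/n}$. Let $n,p\to\infty$ with $p=O(n)$. Then*
$$\lim_{\varepsilon\downarrow0}\ \liminf_{n,p\to\infty}\ \inf_{T}\ \sup_{\theta,v}\ \Pr\big(|T-\{R(1)-R(0)\}|>\varepsilon\delta\big)=1,$$
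*where the infimum is over all statistics $T$.*

These models satisfy Assumptions 1, 2 and 3.a for suitable constants. Hence $\delta$ is the minimax rate when $p=O(n)$, with no logarithmic loss.

**Remark 1.** Few folds cannot replace leave-one-out. Take $c\equiv1$, $p=n$ and $\theta=2$ in the model of Theorem 2, and use $K$ equal folds. Suppose the ratio of dimension to training size is $\gamma\in[1,2]$. Bloemendal, Knowles, Yau and Yin (2016) show that $(v^\top\phi_1)^2$ is within $n^{-0.4}$ of $(1-\gamma/4)/(1+\gamma/2)$, with probability $1-O(n^{-2})$. The folds have $\gamma=K/(K-1)$, the target has $\gamma=1$, and the validation noise is $O_p(\sqrt{K/n})$. So if $K=o(n^{1/3})$, the $K$-fold error is of exact order $1/K$, which is much larger than $\delta$.

The source of stability in Theorem 1 is the following comparison. It requires no independence.

**Theorem 3.** *Let $X$ be a $\tau$-smooth random $n\times p$ matrix with $\mathbb E\|X\|_F^2<\infty$. Let $W$ be an $n\times p$ matrix of independent $N(0,1)$ variables. Their singular values can be coupled so that, almost surely,*
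$$\sigma_k(X)-\sigma_l(X)\ \ge\ \tau\{\sigma_k(W)-\sigma_l(W)\}\qquad\text{for all }k<l,$$
*with the convention $\sigma_l=0$ for $l>m$.*

Equality holds for $X=\tau W$. At the top of the spectrum, the theorem says that the Tracy–Widom spacing $\tau m^{-1/6}$ is the worst case, whatever the mean, covariance or dependence of $X$.

## 5. Examples

**Linear errors.** Let $e_i=\Psi^{1/2}y_i$, where the eigenvalues of $\Psi$ are bounded away from zero and infinity. Let the entries of the $y_i$ be i.i.d. Gaussian, logistic or Student $t_\nu$ with $\nu>8$. Let the factors be independent of the errors and satisfy part 1 of Assumption 3.b, and let $p=O(n)$.

Assumption 1 holds because these log-densities have bounded second derivatives. Assumption 2 follows from Rosenthal's inequality, and the bound on $\|\mathbf E\|$ from Seginer (2000). Under Assumption 3.a, $\nu>6$ suffices. The spectrum of $\Psi$ may have outliers, clusters or an irregular edge.

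**Stochastic volatility and dynamic factors.** Let $e_{is}=a_{is}y_{is}$, with $y_{is}$ as above and volatilities $a_{is}$ bounded away from zero and infinity. Suppose the volatilities and factors are independent of $(y_{is})$, and that the factors are bounded after the normalization $F^\top F=nI_r$. Theorem 1 then applies conditionally on the volatilities and factors. Both may therefore have arbitrary dependence over time and across variables.

**Nonlinear signals.** Let $x_i=z_i+\tau y_i$, where $y_i\sim N(0,I_p)$ is independent measurement noise. The $z_i$ may be any independent vectors, including discrete ones, with $\sup_{i,|v|=1}\mathbb E(v^\top z_i)^6$ bounded. Assumptions 1, 2 and 3.a then hold for every $p$.

## 6. Concluding remarks

Leave-one-out DCV needs no separation between factors and noise. Smooth noise creates enough spacing by itself, and the resulting accuracy is the best possible for $p=O(n)$. The hardest case in the proof of the lower bound is a factor near the detection threshold.

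Several cases remain outside Theorem 1: serially correlated idiosyncratic errors, fewer than six moments, growing $d_{\max}$, and uncapped leverages that approach one. Theorem 3 already covers the first two, provided the variance is finite. Theorem 2 concerns estimation of the risk, and does not assert a lower bound on the regret in Corollary 1.

## Appendix A. Proofs for Theorems

The main results are proved in A.1–A.4, and the supporting lemmas in A.5. After rescaling and enlarging $\kappa$, we take $\tau=1$. Constants $C$ depend only on $\kappa$, $c$ and $d_{\max}$, and $m$ is taken large. Put
$$\eta=m^{-1/6},\qquad S_k(X)=\sum_{l=k}^p(\sigma_k-\sigma_l+\eta)^{-2}.$$
We write $\mathbb E_j$ and $\|\cdot\|_{a,j}$ for the expectation and the $L^a$ norm over observation $j$ alone. Nonzero singular values are almost surely simple, since the data have a density.

We use two published results.

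**Fact 1** (Brenier's theorem and Caffarelli, 2000; see Chewi and Pooladian, 2022, Theorems 1 and 2). Let $e^{-V}$ be a smooth probability density with finite second moment and $\nabla^2V\preceq I$. There is an almost everywhere unique gradient of a convex function that transports it to the standard Gaussian law. This map is 1-Lipschitz.

**Fact 2** (Bloemendal and Virág, 2013, Theorem 1.1 and equation (1.3)). Let the rows be i.i.d. $N(0,I_p+\theta vv^\top)$ with $|v|=1$, and put $\mu=(n^{-1/2}+p^{-1/2})^{-2/3}$. Suppose $n,p\to\infty$ and $\mu(1-\theta\sqrt{n/p})\to w\in(-\infty,\infty]$. Then the variables
$$\mu^2(np)^{-1/2}\{\lambda_k-(\sqrt n+\sqrt p)^2\},\qquad k=1,2,\dots,$$
converge in finite-dimensional distributions to almost surely distinct limits. The limit for $k=1$ tends to $+\infty$ in probability as $w\to-\infty$. The case $\theta=0$ corresponds to $w=\infty$.

### A.1. Proof of Theorem 1

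Let $\xi_i=\Sigma^{-1/2}x_i$ and $\Gamma_i=\mathbb E\xi_i\xi_i^\top$, so that $n^{-1}\sum_i\Gamma_i=I$. By Assumption 2 and the spectral decomposition, every symmetric $N$ that does not depend on observation $i$ satisfies
$$|\operatorname{tr}N\Gamma_i|\le\|\xi_i^\top N\xi_i\|_{3,i}\le\kappa^2\|N\|_1. \tag{2}$$

Fix $d$. For any sample, define
$$B_k=(I-P_k)\Sigma^{1/2},\qquad D_k=\operatorname{diag}\{c((P_k)_{ss})\},\qquad M=B_d^\top D_dB_d-B_r^\top D_rB_r .$$
Fix $\varepsilon\in(0,1)$, let $\psi(t)=\min\{1,(t-1)_+\}$, and define
$$\chi=\prod_{k=\max(r,1)}^{d_{\max}}\psi\Big(\frac{\sigma_k-\sigma_{k+1}}{\varepsilon\eta}\Big),\qquad N=\chi M .$$
Subscripts $i$ and $ij$ on $M$, $\chi$ and $N$ indicate deleted rows. The error to be bounded is
$$\mathcal E=\frac1n\sum_i\xi_i^\top M_i\xi_i-\operatorname{tr}M .$$
Put $g_i(N)=\xi_i^\top N\xi_i-\operatorname{tr}N\Gamma_i$. On the event $\{\chi=1\}$,
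$$\mathcal E=\frac1n\sum_ig_i(N_i)+\frac1n\sum_i\operatorname{tr}\{(N_i-N)\Gamma_i\}+\frac1n\sum_i(\chi-\chi_i)\xi_i^\top M_i\xi_i=:\mathrm I+\mathrm{II}+\mathrm{III}.$$

Let $J\subseteq[n]=\{1,\dots,n\}$ with $|J|\ge n-1$, and let $j\in J$. Define
$$\Delta_{J,j}=|\chi'-\chi|\,\|M\|_1+\chi'\|M'-M\|_1+\chi'\|P_d'-P_d\|_F, \tag{3}$$
where, in this formula, primed quantities use the rows in $J$ and unprimed ones the rows in $J\setminus\{j\}$. Note that $\|N'-N\|_1\le\Delta_{J,j}$. Lemma 4 gives
$$\sum_{j\in J}\mathbb E\|\Delta_{J,j}\|_{3/2,j}^2\le C\varepsilon^{-2}m^{1/3}. \tag{4}$$

By (2) and Hölder's inequality, the $i$th summands of II and III have $\|\cdot\|_{1,i}$ norm at most $\kappa^2\|\Delta_{[n],i}\|_{3/2,i}$. Hence (4) and the Cauchy–Schwarz inequality give
$$\mathbb E|\mathrm{II}|+\mathbb E|\mathrm{III}|+\mathbb E\Big[\frac{\chi}{n}\sum_i\|P_d-P_d^{(-i)}\|_F\Big]\le C\delta/\varepsilon .$$

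For I, we use a mixed-norm version of the usual stability argument for leave-one-out estimates (see Bousquet and Elisseeff, 2002). Let $i\ne j$, $U=g_i(N_i-N_{ij})$ and $V=g_j(N_j-N_{ij})$. The product $g_i(N_{ij})g_j(N_j)$ has zero mean under $\mathbb E_j$. The product $Ug_j(N_{ij})$ has zero mean under $\mathbb E_i$. Therefore
$$\mathbb E\,g_i(N_i)g_j(N_j)=\mathbb E\,UV .$$
Apply Hölder's inequality twice, then Minkowski's integral inequality, then (2):
$$\begin{aligned}
\mathbb E_i\mathbb E_j|UV|&\le\big\|\|U\|_{3,i}\big\|_{3/2,j}\,\big\|\|V\|_{3/2,i}\big\|_{3,j}\\
&\le\big\|\|U\|_{3,i}\big\|_{3/2,j}\,\big\|\|V\|_{3,j}\big\|_{3/2,i}\\
&\le4\kappa^4\,\|\Delta_{[n]\setminus\{i\},j}\|_{3/2,j}\,\|\Delta_{[n]\setminus\{j\},i}\|_{3/2,i}.
\end{aligned}$$
By (4), the cross terms sum to at most $Cn\varepsilon^{-2}m^{1/3}$. By Lemma 4, each diagonal term is at most $C\,\mathbb E\|M_i\|_1^2\le C$. Thus $\mathbb E\,\mathrm I^2\le C\delta^2/\varepsilon^2$, and Markov's inequality gives
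$$\Pr(|\mathcal E|>t\delta)\le\Pr(\chi<1)+\frac{C}{\varepsilon t}.$$
The same bound holds for the average change in $P_d$. By Lemma 1(ii), $\limsup\Pr(\chi<1)$ tends to zero with $\varepsilon$, uniformly over the distributions. Choosing first $\varepsilon$ and then $t$ completes the proof. ∎

### A.2. Proof of Corollary 1

By Theorem 1, it suffices to show that, with probability tending to one, neither $DCV$ nor $R$ is minimized at some $d<r$. So suppose $r\ge1$ and $d<r$. Let $\omega=O_p(1)$ be the variable of Lemma 3.

We first treat $R$. Since $c\ge1$ and $\|B_r\|^2\le2\omega$,
$$R(d)-R(r)\ge\operatorname{tr}\{(P_r-P_d)\Sigma\}-C\omega\ge\|B_d\|^2-C\omega .$$
The term $\|B_d\|^2$ is at least the $r$th eigenvalue of $\Sigma$. This diverges, because $LL^\top\preceq2\Sigma+2\kappa I$.

We now treat $DCV$. The projections $P_d$ and $P_d^{(-i)}$ minimize the residual sums of squares with and without row $i$. Comparing the two minimizations gives $|(I-P_d^{(-i)})x_i|\ge|(I-P_d)x_i|$. Weyl's inequality gives $\sigma_l(X)\ge\sigma_{l+r}(\mathbf E)$. Hence
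$$n\,DCV(d)\ge\sum_{l>d}\lambda_l\ge\lambda_r+\|\mathbf E\|_F^2-2r\|\mathbf E\|^2 .$$

Next put $L_i=(I-P_r^{(-i)})L$. This matrix is independent of $(f_i,e_i)$, and $\|L_i\|^2\le2\omega$ by Lemma 3. We have
$$|(I-P_r^{(-i)})x_i|^2\le|e_i|^2+2|f_i|\,|L_i^\top e_i|+|f_i|^2\|L_i\|^2,$$
and the last two terms have bounded expectation. The weights add to $\ell(x_i;P_r^{(-i)})$ a nonnegative term of expectation at most $C\,\mathbb E\omega$, by (2). Therefore $DCV(r)\le\|\mathbf E\|_F^2/n+O_p(1)$, and
$$DCV(d)-DCV(r)\ge\lambda_r/n-O_p(1).$$
By Lemma 3, $8\lambda_r/n\ge\sigma_r(L)^2-\omega$, which diverges. ∎

### A.3. Proof of Theorem 2

Give $v$ the uniform prior on the sphere. For $w\le0$, put $\theta_w=\sqrt{p/n}\,(1-w/\mu)$, with $\mu$ as in Fact 2. For fixed $w$, this value eventually lies in the permitted range. Also $\mu\asymp p^{1/3}$ and $\theta_w/\mu\asymp\delta$. Take $\theta=\theta_w$, with $w<0$ chosen below, and write $v_k=v^\top\phi_k$.

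*Step 1: reduction to $v_1^2$.* Let $Q=(I-P_1)(D_1-I)(I-P_1)$. Then
$$R(1)-R(0)=(\operatorname{tr}Q-1)-\theta v_1^2+\theta v^\top Qv .$$
The first term is a statistic. Under the prior, $\pm\phi_1$ is uniform on the sphere, so
$$\|Q\|\le C\max_s\phi_{1s}^2=O_p(\log p/p)=o_p(1/\mu).$$
It therefore suffices to show that any statistic is within $\varepsilon$ of $\mu v_1^2$ with a probability whose upper limit vanishes as $\varepsilon\to0$, uniformly over statistics.

*Step 2: the overlap is not too small.* Write $X=Y(I+\theta vv^\top)^{1/2}$ with $Y$ standard Gaussian. Then $XX^\top=YY^\top+\theta(Yv)(Yv)^\top$. Let $u$ be the top eigenvector of this matrix at $\theta=\theta_w$. Using $u$ as a trial vector at $\theta_0$ gives
$$\lambda_1(\theta_w)-\lambda_1(\theta_0)\le(\theta_w-\theta_0)(u^\top Yv)^2\le\frac{|w|\sqrt{p/n}}{\mu}\,\lambda_1(\theta_w)\,v_1^2 .$$
The last step uses $(u^\top Yv)^2=\lambda_1v_1^2/(1+\theta)$.

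Fix $\alpha>0$. By Fact 2, we can choose $w$ so that the left side exceeds $\sqrt{np}/\mu^2$ with probability eventually at least $1-\alpha$. Fact 2 also gives $\lambda_1=O_p(n)$ and $\lambda_1-\lambda_2=O_p(\sqrt{np}/\mu^2)$. Hence there is a constant $H$ such that, with probability eventually at least $1-2\alpha$,
$$a:=\mu(v_1^2+v_2^2)\ge\frac1H,\qquad b:=\frac{\theta(\lambda_1-\lambda_2)}{2(1+\theta)\mu}\le H. \tag{5}$$

*Step 3: the posterior is spread out.* The posterior density of $v$ on the sphere is proportional to
$$\exp\Big\{\frac{\theta}{2(1+\theta)}\sum_k\lambda_kv_k^2\Big\}.$$
Condition on $X$ and $v_3,\dots,v_p$, which determine $a$ and $b$. Then $t=\mu v_2^2=a-\mu v_1^2$ has density proportional to $e^{-bt}\{t(a-t)\}^{-1/2}$ on $(0,a)$.

On the event (5), the integral of this function over $(0,1/H)$ is at least $2e^{-1}(aH)^{-1/2}$. The function is at most $a^{-1/2}\{t^{-1/2}+(a-t)^{-1/2}\}$, so its integral over any interval of length $2\varepsilon$ is at most $4(2\varepsilon/a)^{1/2}$. Any statistic is therefore within $\varepsilon$ of $\mu v_1^2$ with probability at most
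$$2\alpha+2e\sqrt{2H\varepsilon}.$$
Let $\varepsilon\to0$ and then $\alpha\to0$. The supremum over $v$ is at least the prior average, which proves the theorem. ∎

### A.4. Proof of Theorem 3

Replace $X$ by $UXV^\top$, where $U$ and $V$ are independent Haar orthogonal matrices. This preserves the singular values. It also preserves smoothness, since the new law is a mixture of rotations of the old one.

Next add $\varepsilon$ times an independent standard Gaussian matrix. The law stays invariant and 1-smooth, and its density becomes infinitely differentiable. It suffices to treat this case. Indeed, as $\varepsilon\to0$ the couplings are tight, and the asserted inequalities define a closed set.

Let $T$ be the map of Fact 1, so that $W=T(X)$ is standard Gaussian. For orthogonal $U$ and $V$, the map $Y\mapsto U^\top T(UYV^\top)V$ is also the gradient of a convex function and transports the same laws. By uniqueness and continuity,
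$$T(UYV^\top)=UT(Y)V^\top\qquad\text{for all }Y,U,V. \tag{6}$$
Since $T$ is monotone and 1-Lipschitz,
$$0\le\langle T(Y)-T(Y'),Y-Y'\rangle\le\|Y-Y'\|_F^2. \tag{7}$$

Let $Y$ be the rectangular diagonal matrix with entries $\sigma_1>\dots>\sigma_m>0$. Changing the signs of row $k$ and column $k$, whichever of them exist, leaves $Y$ fixed. By (6) it also leaves $T(Y)$ fixed. Hence $T(Y)$ is diagonal, with entries $t_1,\dots,t_m$, say.

Obtain $Y'$ from $Y$ by changing the sign of row $k\le m$ alone. Then (6) and (7) give $0\le t_k\le\sigma_k$. Now obtain $Y'$ by exchanging indices $k<l\le m$ in both rows and columns. Then (6) and (7) give
$$0\le t_k-t_l\le\sigma_k-\sigma_l .$$
So the $t_k$ are the ordered singular values of $T(Y)$. Applying (6) to the singular value decomposition of $X$ shows that they are the singular values of $W=T(X)$. ∎

### A.5. Supporting lemmas and their proofs

**Lemma 1.** *Let $X$ be 1-smooth with finite second moment, $p$ columns, and $n$ or $n-1$ rows. For each fixed $k$, uniformly over such laws,*

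*(i) $\mathbb E\,S_k(X)^4\le C_k\,m^{4/3}$;*

*(ii) $\lim_{\varepsilon\downarrow0}\limsup_{n,p\to\infty}\Pr(\sigma_k-\sigma_{k+1}\le\varepsilon\eta)=0$.*

*Proof.* By Theorem 3, we may take $X=W$. Dropping a row changes $\eta$ by a bounded factor, so we may assume there are $n$ rows. Put $N=\max(n,p)$ and $\sigma_\pm=\sqrt{N-1}\pm\sqrt m$.

Fact 2 with $\theta=0$ proves (ii). It also shows that $a_k=|\sigma_k-\sigma_+|/\eta$ is tight. The joint density of the ordered singular values is proportional to
$$\prod_{j<l}(\sigma_j-\sigma_l)(\sigma_j+\sigma_l)\prod_l\sigma_l^{N-m}e^{-\sigma_l^2/2},$$
which is log-concave. Each marginal is then log-concave, so Borell's lemma upgrades tightness to boundedness of every moment of $a_k$. Johnston (2026) uses log-concavity in a similar way for gaps.

Let $\zeta=\sigma_++\mathrm i\eta$, $z=\zeta^2$ and $y=\operatorname{Im}z=2\sigma_+\eta$. For $l\le m$ put $G_l=(z-\lambda_l)^{-1}$, and let
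$$s=\sum_lG_l,\qquad H=\sum_l|G_l|^2=|\operatorname{Im}s|/y .$$
For $l\ge k$ we have $|\sigma_l-\zeta|\le(1+a_k)(\sigma_k-\sigma_l+\eta)$. At most $N$ of the $\sigma_l$ vanish, and $|\zeta|^2\ge N$. Hence
$$S_k\le(1+a_k)^2\{(\sigma_1+|\zeta|)^2H+1\}.$$
Every moment of $(\sigma_1+|\zeta|)/\sigma_+$ is bounded. It therefore remains to bound every moment of $y^2H$.

We use the loop equation, in the manner of Bourgade, Mody and Pain (2022). Put $\beta=N-1-m$ and
$$u=s-\frac{z-\beta}{2z},\qquad\rho=\frac{(z-\sigma_+^2)(z-\sigma_-^2)}{4z^2},\qquad Z=u^2-\rho=s^2-\frac{z-\beta}{z}s+\frac mz .$$
The eigenvalue density is proportional to $\prod_{j<l}(\lambda_j-\lambda_l)\prod_l\lambda_l^{\beta/2}e^{-\lambda_l/2}$. Let $\Phi$ be bounded with bounded derivatives. Multiply the density by $2\lambda_lG_l\Phi$, differentiate in $\lambda_l$, integrate, and sum over $l$. The boundary terms vanish. Using $\lambda_lG_l=zG_l-1$ and $G_j-G_l=(\lambda_j-\lambda_l)G_jG_l$, we obtain
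$$\mathbb E\Big[\Phi\Big(Z+\sum_lG_l^2\Big)\Big]+2\,\mathbb E\sum_l(G_l-z^{-1})\,\partial_l\Phi=0. \tag{8}$$

We have $|z-\sigma_+^2|\le C\sqrt N\eta$, $\ |z-\sigma_-^2|\le C\sqrt{Nm}$ and $|z|\ge\max(N,y)$. These give
$$|\rho|\le Cy^{-2},\qquad|\operatorname{Im}(\beta/z)|\le y/N\le C/y,\qquad|G_l-z^{-1}|\le2/y .$$
With $t=y^2|Z|$, it follows that $y|u|+y^2H\le C(1+\sqrt t)$.

For an integer $\nu\ge1$, take $\Phi=\bar Z|Z|^{2\nu-2}$. Then $|\partial_l\Phi|\le4\nu|Z|^{2\nu-2}|u||G_l|^2$, and (8) yields
$$\mathbb Et^{2\nu}\le C_\nu\,\mathbb E\big[t^{2\nu-1}(1+\sqrt t)+t^{2\nu-2}(1+t)\big].$$
For fixed $n$ and $p$, the variable $t$ is bounded. Every power on the right is below $2\nu$, so Young's inequality gives $\mathbb Et^{2\nu}\le C_\nu$. This bounds every moment of $y^2H$. ∎

**Lemma 2.** *Let $X'$ be $X$ with one row $x$ appended, and mark its quantities by primes. Suppose $\lambda'_{d_{\max}+1}>0$, and put*
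$$y_l=x^\top\phi_l,\qquad h=\sum_{j\le d_{\max}+1}(x^\top\phi_j')^2/\lambda_j' .$$
*For $1\le k\le d_{\max}+1$ and $0<\varepsilon<1$:*

*(i)* $\displaystyle\min\Big\{1,\frac{\sigma_k'-\sigma_k}{\eta}\Big\}^2\le h\sum_{l\ge k}\frac{y_l^2}{(\sigma_k-\sigma_l+\eta)^2}$;

*(ii) if $\sigma_k'-\sigma_{k+1}'\ge\varepsilon\eta$, then* $\displaystyle\|P_k'-P_k\|_F^2\le\frac{8h}{\varepsilon^2}\sum_{l>k}\frac{y_l^2}{(\sigma_k-\sigma_l+\eta)^2}$;

*(iii)* $\displaystyle\|(P_k'-P_k)A'^{1/2}\|_F^2\le2\lambda_{k+1}'\|P_k'-P_k\|_F^2+2h\sum_{l>k}y_l^2$;

*(iv)* $S_k(X)\le2S_{k+1}(X')$.

*Proof.* Interlacing gives $\sigma_l'\ge\sigma_l\ge\sigma_{l+1}'$. Since $A'=A+xx^\top$,
$$(\lambda_j'-\lambda_l)\,\phi_l^\top\phi_j'=(x^\top\phi_j')\,y_l .$$
For $j\le l$ we have $\lambda_j'-\lambda_l\ge\sigma_j'(\sigma_j'-\sigma_l)\ge0$. Hence
$$(\sigma_j'-\sigma_l)^2(\phi_l^\top\phi_j')^2\le y_l^2(x^\top\phi_j')^2/\lambda_j'. \tag{9}$$
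Summing over $j\le k$ gives, for $l\ge k$,
$$(\sigma_k'-\sigma_l)^2|P_k'\phi_l|^2\le hy_l^2. \tag{10}$$

(i) Let $t=\sigma_k'-\sigma_k$, which we may assume positive. Since $P_k'$ has trace $k$, we have $\sum_{l\ge k}|P_k'\phi_l|^2\ge1$. By (10), $1\le h\sum_{l\ge k}y_l^2/(\sigma_k-\sigma_l+t)^2$. Now use $\min(1,t/\eta)/(a+t)\le1/(a+\eta)$, valid for $a\ge0$.

(ii) For $l>k$,
$$\sigma_k'-\sigma_l\ge\max(\sigma_k-\sigma_l,\varepsilon\eta)\ge\tfrac\varepsilon2(\sigma_k-\sigma_l+\eta).$$
Combine this with (10) and the identity $\|P_k'-P_k\|_F^2=2\sum_{l>k}|P_k'\phi_l|^2$.

(iii) Split $A'$ along $P_k'$ and $I-P_k'$. The second part contributes at most $\lambda_{k+1}'\|P_k'-P_k\|_F^2$. The first contributes $\sum_{j\le k<l}\lambda_j'(\phi_l^\top\phi_j')^2$. In this sum, use $\lambda_j'\le2\lambda_{k+1}'+2(\sigma_j'-\sigma_l)^2$ and then (9).

(iv) For $l>k$ we have $\sigma_k-\sigma_l\ge\sigma_{k+1}'-\sigma_l'$. Thus $S_k(X)\le\eta^{-2}+S_{k+1}(X')$, and $\eta^{-2}\le S_{k+1}(X')$. ∎

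**Lemma 3.** *Under Assumption 3.b, there is a random variable $\omega\ge1$ with $\mathbb E\omega^4\le C$ such that, for every subsample of at least $n-2$ rows,*
$$LL^\top\preceq\frac8nA+\omega I,\qquad\Sigma\preceq\frac8nA+\omega I,\qquad\lambda_{r+1}\le\frac{n\omega}8 .$$
*In particular, $\|B_k\|^2\le2\omega$ and $\|(I-P_k)L\|^2\le2\omega$ for $k\ge r$.*

*Proof.* Let $\Omega$ be the event that $\sum f_if_i^\top\succeq(n/2)I_r$ on every such subsample. Set to zero each $f_i$ whose norm exceeds a large constant. The sixth-moment bound keeps the average second moment above $0.9I_r$. Hoeffding's inequality, applied to each entry, then gives $\Pr(\Omega^c)\le Ce^{-n/C}$.

On $\Omega$, for each subsample and each unit vector $v$,
$$|L^\top v|^2\le\frac2n|FL^\top v|^2\le\frac4n\big(v^\top Av+\|\mathbf E\|^2\big),$$
where $\mathbf E$ is the full error matrix. Also $\Sigma\preceq2LL^\top+2\kappa I$ and $\lambda_{r+1}\le\|\mathbf E\|^2$. So we may take
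$$\omega=2\kappa+8\|\mathbf E\|^2/n+2\|L\|^2\mathbf 1_{\Omega^c}.\qquad∎$$

**Lemma 4.** *Under the assumptions of Theorem 1, inequality (4) holds. Moreover, $\mathbb E\|M\|_1^2\le C$ for every subsample of at least $n-2$ rows.*

*Proof.* Under 3.b, take $\omega$ from Lemma 3. Under 3.a, put $\omega=\kappa$. In both cases $\|B_k\|^2\le2\omega$ for $k\ge r$. Use primes as in (3), and apply Lemma 2 with $x=x_j$, writing $h_j$ for $h$.

*Step 1: the loss matrix.* We have
$$M=-(B_r-B_d)^\top(B_r-B_d)+B_d^\top(D_d-I)B_d-B_r^\top(D_r-I)B_r .$$
The matrix $B_r-B_d=P_dB_r$ has rank at most $d$. Since $c$ is Lipschitz with $c(0)=1$,
$$\|D_k-I\|_1\le C,\qquad\|D_k'-D_k\|_1\le C\|P_k'-P_k\|_1\le C\|P_k'-P_k\|_F .$$
Hence $\|M\|_1\le C\omega$, which proves the second assertion. The same decomposition gives
$$\|M'-M\|_1\le C\sum_{k\in\{r,d\}}\big(\sqrt\omega\,\|B_k'-B_k\|_F+\omega\|P_k'-P_k\|_F\big). \tag{11}$$

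*Step 2: standardized scores.* Put $\theta_l=\phi_l^\top\Sigma\phi_l$ and $\tilde y_l=y_l/\sqrt{\theta_l}$. Define
$$b_0^2=\frac1p\sum_l\tilde y_l^2,\qquad b_k^2=\frac1{S_k(X)}\sum_{l\ge k}\frac{\tilde y_l^2}{(\sigma_k-\sigma_l+\eta)^2},\qquad b^2=\sum_{k=0}^{d_{\max}+1}b_k^2 .$$
Each $b_k^2$ is a convex combination of the $\tilde y_l^2$. Neither the weights nor the directions $\phi_l$ depend on observation $j$. Assumption 2 therefore gives $\|b\|_{6,j}\le C$.

Let $S=\sum_{k=1}^{d_{\max}+2}S_k(X')\ge1$. This variable depends on $J$, but not on the choice of $j$.

*Step 3: the projections.* Suppose $\chi'>0$. We have $\theta_l\le2\omega$ for $l>r$. So Lemma 2(ii) and (iv) give, for $r\le k\le d_{\max}$,
$$\|P_k'-P_k\|_F^2\le C\varepsilon^{-2}\omega h_jSb^2. \tag{12}$$
The case $k=0$ is trivial. Under 3.a, $\|B_k'-B_k\|_F^2\le\omega\|P_k'-P_k\|_F^2$. Under 3.b, Lemma 3, Lemma 2(iii) and $p\le\kappa n$ give
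$$\|B_k'-B_k\|_F^2\le\frac8n\|(P_k'-P_k)A'^{1/2}\|_F^2+\omega\|P_k'-P_k\|_F^2\le C\omega\big(\|P_k'-P_k\|_F^2+h_jb_0^2\big).$$
By (11) and (12), the last two terms of (3) are at most $C\varepsilon^{-1}(\omega^3h_jS)^{1/2}b$.

*Step 4: the cutoff.* The $k$th factor of $\chi$ changes by at most
$$\varepsilon^{-1}\sum_{l\in\{k,k+1\}}\min\{1,(\sigma_l'-\sigma_l)/\eta\}.$$
For $k>r$, Lemma 2(i) and (iv) bound this by $C\varepsilon^{-1}(\omega h_jS)^{1/2}b$.

For $k=r\ge1$, the same argument also needs a bound on $\theta_r$. If this factor changes at all, one of the two $r$th gaps is below $2\varepsilon\eta\le2$. Interlacing then gives $\sigma_r\le\sigma_{r+1}'+2$, and Lemma 3 gives $\theta_r\le C\omega$. So the same bound holds. Since $\|M\|_1\le C\omega$, we conclude that
$$\Delta_{J,j}\le C\varepsilon^{-1}(\omega^3h_jS)^{1/2}\,b .$$

*Step 5: summation.* Hölder's inequality with $2/3=1/2+1/6$ gives
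$$\|\Delta_{J,j}\|_{3/2,j}^2\le C\varepsilon^{-2}\,\mathbb E_j(\omega^3h_jS).$$
By the definition of $h_j$, we have $\sum_{j\in J}h_j=d_{\max}+1$ identically. Neither $S$ nor $\omega$ depends on the choice of $j$. Therefore
$$\sum_{j\in J}\mathbb E\|\Delta_{J,j}\|_{3/2,j}^2\le C\varepsilon^{-2}\,\mathbb E(\omega^3S)\le C\varepsilon^{-2}(\mathbb E\omega^4)^{3/4}(\mathbb ES^4)^{1/4}\le C\varepsilon^{-2}m^{1/3},$$
where the last step uses Lemma 1(i). ∎
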